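\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\paren}[1]{\left( #1 \right)}
\newcommand{\croch}[1]{\left[ #1 \right]}
\newcommand{\scal}[1]{\langle #1 \rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{One resampled point: a short proof of the $L^q$ stability bounds for the Leave-one-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

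\begin{abstract}
Celisse and Guedj bounded the moments of the Leave-one-Out error of a symmetric learning algorithm by its $L^q$ stability, and deduced PAC exponential bounds for Ridge regression.
We give a short proof which resamples one observation and applies H\"older's inequality. It uses no Efron-Stein inequality and no martingale, and it yields a stronger moment bound.
The Ridge bounds follow for every regularisation parameter. As originally printed they fail when this parameter is very large, and we identify the missing term.
\end{abstract}

\section{Introduction}

The Leave-one-Out (LoO) estimates the prediction error of a learning algorithm by an average of $n$ dependent terms. Since \citet{RW} and \citet{DW}, this dependence has been handled through stability, that is, through the effect of deleting one training point. \citet{BE} obtained exponential bounds under uniform stability and bounded costs. \citet{CG}, hereafter CG, introduced the weaker $L^q$ stability. Their main results are a moment bound for all symmetric algorithms (their Theorem~2) and the resulting PAC bounds for Ridge regression with bounded or sub-Gaussian responses (their Theorems~3 and~4).

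CG's proof rests on the generalised Efron-Stein inequality of \citet{BBLM}, which is itself proved by tensorisation of $\phi$-entropies and induction on the order of the moment. \citet{AS} give another route, through an exponential Efron-Stein inequality, and reuse CG's analysis of Ridge. Up to constants, one could also apply a martingale inequality such as that of \citet{Rio} to a Doob decomposition. Each of these routes needs a concentration theorem for general functions of independent variables. We refer to \citet{Lei} for a recent account of stability and cross-validation.

Longer arguments give better rates. Under uniform stability, see \citet{FV}, \citet{BKZ} and the logarithm-free bounds of \citet{NNa,NNb}. Near-optimal rates under $L^q$ stability are due to \citet{YL}.

\paragraph{Main contributions.}
We show that CG's results need no general concentration theorem. Once centred, each term of the LoO has mean zero in its own test point, and by symmetry it suffices to consider the first term. Resampling that one point bounds every moment (Theorem~\ref{thm.moments}). For Ridge, subtracting two normal equations replaces CG's matrix perturbation analysis and removes their lower bound on the regularisation parameter $\lambda$ (Theorem~\ref{thm.ridge}). The only outside tools are the inequalities of H\"older, Minkowski, Jensen and Markov.

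One correction is unavoidable. The constant $\Gamma_\lambda$ in CG's Theorems~3 and~4 vanishes as $\lambda\to\infty$, which makes these statements false for large $\lambda$. We prove them as printed for $\lambda\leq 40B_X^2$, where $B_X$ bounds the covariates, and with $\Gamma_\lambda+1$ for all $\lambda>0$. CG's Theorem~2 is recovered in full.

The ingredients have a history. Bounding a moment by an exchangeable pair followed by H\"older's inequality is the method of \citet{Cha}. The centring is that of \citet{FV} and \citet{BKZ}, and for $q=2$ the argument is close to the classical second moment computation \citep[see][Theorem~2.5]{Lei}. Subtracting normal equations is standard, as is the passage from moments to tails. Our contribution is to observe that the centred LoO fits Chatterjee's method directly, and that the two quantities this method requires are controlled by those in CG's theorem.

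Section~\ref{sec.stab} fixes notation and bounds the stability of Ridge. Section~\ref{sec.moments} proves the moment bound, and Section~\ref{sec.pac} the PAC bounds. Section~\ref{sec.persp} discusses perspectives. Appendix~\ref{sec.app} compares constants and gives the counterexample. Our theorems are numbered like their counterparts in CG.

\section{Stability and the Ridge algorithm}\label{sec.stab}

\subsection{Setting and notation}

Let $\D=(Z_1,\dots,Z_n)$, $Z_1'$ and $Z=(X,Y)$ consist of independent points with a common law $P$ on $\R^d\times\R$, and write $Z_i=(X_i,Y_i)$. For a sample $T$, let $\tau_iT$ be $T$ without its $i$th point. We write $\abs{\cdot}$ for the Euclidean norm and $\norm{U}_q=(\E\abs{U}^q)^{1/q}$.

An algorithm $\A$ trained on $T$ predicts $\A(T,x)$ at $x$. We assume it is \emph{symmetric}: reordering $T$ has no effect. Given a real-valued cost $c$, the loss at $z=(x,y)$ and the prediction error are
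\[
\ell(T,z)=c(\A(T,x),y),\qquad \L(T)=\int \ell(T,z)\,dP(z).
\]
The losses $\ell(\D,Z)$ and $\ell(\tau_1\D,Z)$ are assumed integrable, as is implicit in CG. We study the error of the LoO estimator,
\[
\Delta=\frac1n\sum_{i=1}^n\ell(\tau_i\D,Z_i)-\L(\D).
\]

\begin{defn}[$L^q$ stability, CG]
For $q\geq1$ and $T=(Z_1,\dots,Z_k)$, set $\S_q(k)=\norm{\ell(T,Z)-\ell(\tau_1T,Z)}_q$.
\end{defn}

By symmetry, deleting any other point gives the same value. The effect of changing the test point is measured by
\[
V_q=\norm{\ell(\tau_1\D,Z_1)-\ell(\tau_1\D,Z_1')}_q .
\]

\paragraph{Assumptions.} The following conditions are used only for Ridge, and only where stated:
\begin{align}
&\abs{X}\leq B_X\quad\text{a.s.},\tag{\textbf{XBd}}\label{XBd}\\
&\abs{Y}\leq B_Y\quad\text{a.s.},\tag{\textbf{YBd}}\label{YBd}\\
&\norm{Y-\E Y}_q\leq 2e\sqrt{vq}\quad\text{for all }q\geq2.\tag{\textbf{SubG}}\label{SubG}
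\end{align}

\subsection{$L^q$ stability of Ridge regression}

Let $\lambda>0$ and $c(y',y)=(y'-y)^2$. Trained on $T=(Z_1,\dots,Z_k)$, the Ridge algorithm predicts $\scal{x,\beta_T}$, where $\beta_T$ minimises $\frac1k\sum_i(Y_i-\scal{X_i,\beta})^2+\lambda\abs{\beta}^2$. Equivalently,
\begin{equation}\label{eq.normal}
H_T\beta_T=\sum_{i=1}^kX_iY_i,\qquad H_T=\sum_{i=1}^kX_iX_i^\top+k\lambda I_d .
\end{equation}
Throughout, we put
\[
a=B_X^2/\lambda,\qquad \gamma=2a(1+a)(2+a),\qquad K_\lambda=(1+a)^2+2\gamma .
\]

\begin{thm}\label{thm.ridge}
Under \eqref{XBd}, for all $\lambda>0$, $k\geq2$ and $q\geq1$, Ridge satisfies $\S_q(k)\leq\gamma\norm{Y}_{2q}^2/k$.
\end{thm}

CG obtain this for a restricted range of $\lambda$, with the factor $2+a$ replaced by the larger $1+(1+a)/(1-\eta)$, where $\eta\in(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm.ridge}]
Let $m=\norm{Y}_{2q}$. Since $H_T\succeq k\lambda I_d$, Eq.~\eqref{eq.normal} gives $B_X\abs{\beta_T}\leq\frac ak\sum_i\abs{Y_i}$. Hence, whatever the size of $T$,
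\begin{equation}\label{eq.size}
B_X\norm{\beta_T}_{2q}\leq am,\qquad\norm{Y-\scal{X,\beta_T}}_{2q}\leq(1+a)m .
\end{equation}
Write $b=\beta_{\tau_1T}$. As $H_T=H_{\tau_1T}+X_1X_1^\top+\lambda I_d$, subtracting the two normal equations gives
\[
H_T(\beta_T-b)=X_1\paren{Y_1-\scal{X_1,b}}-\lambda b .
\]
Applying \eqref{eq.size} to $\tau_1T$ with test point $Z_1$, we get
\[
B_X\norm{\beta_T-b}_{2q}\leq\frac{B_X^2(1+a)m+\lambda am}{k\lambda}=\frac{a(2+a)m}{k}.
\]
Finally, $\ell(T,Z)-\ell(\tau_1T,Z)$ equals $\scal{X,b-\beta_T}$ times the sum of the two residuals at $Z$. This sum has $L^{2q}$ norm at most $2(1+a)m$ by \eqref{eq.size}, and H\"older's inequality concludes.
\end{proof}

\section{Moment bounds from one resampled point}\label{sec.moments}

We return to an arbitrary symmetric algorithm and an arbitrary cost.

\begin{thm}\label{thm.moments}
Let $n\geq2$ and $q\geq2$, and suppose that $\S_q(n)$, $\S_q(n-1)$ and $V_q$ are finite. Then
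\begin{align}
\norm{\Delta}_q&\leq\S_q(n)+\sqrt{\frac{q-1}{2n}\,V_q\,\bigl(V_q+4(n-1)\S_q(n-1)\bigr)}\label{eq.product}\\
&\leq\S_q(n)+\sqrt{\frac{q}{2n}}\,\bigl(V_q+2(n-1)\S_q(n-1)\bigr).\label{eq.sum}
\end{align}
In particular, for either sign and with $\kappa=1/2$,
\begin{equation}\label{eq.CG}
\norm{\Delta\pm\E\Delta}_q\leq\sqrt{\kappa qn}\croch{\sqrt2\,\S_q(n)+4\,\S_q(n-1)}+\frac{2\sqrt{\kappa q}}{\sqrt n}\,V_q .
\end{equation}
\end{thm}

Eq.~\eqref{eq.CG}, which is trivial if one of the three quantities is infinite, is CG's Theorem~2. There it is stated with $\kappa\leq1.271$, printed with the plus sign and used with the minus sign. Eq.~\eqref{eq.product} says more: when $V_q$ stays bounded, it gives consistency in $L^q$ as soon as $\S_q(n)\to0$, whereas \eqref{eq.CG} needs $\S_q(n)=o(n^{-1/2})$. It is an $L^q$ counterpart of the square-root bound that \citet{FV} derived from differential privacy for uniformly stable algorithms.

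\begin{proof}[Proof of Theorem~\ref{thm.moments}]
Set
\[
g_i=\ell(\tau_i\D,Z_i)-\L(\tau_i\D),\qquad G=\frac1n\sum_{i=1}^ng_i .
\]
Since $\Delta-G$ is the average of the $\L(\tau_i\D)-\L(\D)$, Jensen's inequality gives $\norm{\Delta-G}_q\leq\S_q(n)$. It remains to bound $G$.

Let $\D'=(Z_1',Z_2,\dots,Z_n)$, and define $g_i'$ and $G'$ from $\D'$ in the same way. Because $\tau_1\D'=\tau_1\D$,
\begin{equation}\label{eq.pair}
\E\croch{g_1'\mid\D}=0,\qquad\E\croch{g_1\mid\D'}=0,\qquad\norm{g_1-g_1'}_q=V_q .
\end{equation}
In particular $g_1=\E\croch{g_1-g_1'\mid\D}$ is in $L^q$, and so is $G$. For $i\geq2$, the samples $\tau_i\D$ and $\tau_i\D'$ are independent of $Z_i$ and coincide once their first point is deleted. Thus $\ell(\tau_i\D,Z_i)-\ell(\tau_i\D',Z_i)$ has $L^q$ norm at most $2\S_q(n-1)$. So does its average over $Z_i$, which is $\L(\tau_i\D)-\L(\tau_i\D')$. Therefore
\begin{equation}\label{eq.increment}
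n\norm{G-G'}_q\leq V_q+4(n-1)\S_q(n-1).
\end{equation}

Let $\psi(u)=u\abs{u}^{q-2}$, whose derivative is $(q-1)\abs{u}^{q-2}$. Let $G_t=tG+(1-t)G'$, so that $\norm{G_t}_q\leq\norm{G}_q$ for $t\in[0,1]$. Using that $(g_1',G')$ has the law of $(g_1,G)$, we obtain
\begin{align*}
\norm{G}_q^q=\E\croch{G\,\psi(G)}&=\E\croch{g_1\,\psi(G)}&&\text{by symmetry}\\
&=\frac12\,\E\croch{(g_1-g_1')\paren{\psi(G)-\psi(G')}}&&\text{by \eqref{eq.pair}}\\
&=\frac{q-1}2\int_0^1\E\croch{(g_1-g_1')(G-G')\abs{G_t}^{q-2}}dt\\
&\leq\frac{q-1}2\,V_q\norm{G-G'}_q\norm{G}_q^{q-2}&&\text{by H\"older.}
\end{align*}
Hence $\norm{G}_q^2\leq\frac{q-1}{2}V_q\norm{G-G'}_q$, and \eqref{eq.increment} gives \eqref{eq.product}.

Eq.~\eqref{eq.sum} follows from $u(u+4w)\leq(u+2w)^2$. For \eqref{eq.CG}, note that $\E G=0$ implies $\abs{\E\Delta}\leq\S_q(n)$. Add this to \eqref{eq.sum} and use $2\leq\sqrt{qn}$.
\end{proof}

\subsection{The case of Ridge regression}

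Let $\Delta_0=\frac1n\sum_iY_i^2-\E[Y^2]$ be the LoO error of the predictor that always returns $0$.

\begin{cor}\label{cor.ridge}
Under \eqref{XBd}, for all $\lambda>0$, $n\geq3$ and $q\geq2$ with $\norm{Y}_{2q}<\infty$, Ridge satisfies
\[
\norm{\Delta}_q\leq K_\lambda\sqrt{\frac qn}\norm{Y}_{2q}^2,\qquad
\norm{\Delta-\Delta_0}_q\leq3\gamma\sqrt{\frac qn}\norm{Y}_{2q}^2 .
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor.ridge}]
Let $m=\norm{Y}_{2q}$. Insert Theorem~\ref{thm.ridge} in \eqref{eq.sum}. Since $1/n\leq\frac12\sqrt{q/n}$ and $\frac12+\sqrt2\leq2$,
\begin{equation}\label{eq.plug}
\norm{\Delta}_q\leq\sqrt{q/n}\,\bigl(V_q/\sqrt2+2\gamma m^2\bigr).
\end{equation}
As $\abs{u-w}^q\leq u^q+w^q$ for $u,w\geq0$, Eq.~\eqref{eq.size} gives $V_q\leq\sqrt2\,(1+a)^2m^2$. This proves the first claim.

For the second, use the cost $(y'-y)^2-y^2=y'(y'-2y)$. This turns $\Delta$ into $\Delta-\Delta_0$ and leaves $\S_q$ unchanged, so \eqref{eq.plug} still applies. Now \eqref{eq.size} gives $V_q\leq2a(2+a)m^2\leq\gamma m^2$.
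\end{proof}

\section{PAC exponential bounds for the Leave-one-Out}\label{sec.pac}

In both statements, $\A$ is the Ridge algorithm, $\lambda>0$ is arbitrary and $n\geq3$.

\begin{thm}\label{thm.bounded}
Assume \eqref{XBd} and \eqref{YBd}. For each $x>0$, with probability at least $1-e^{1-x}$,
\[
\abs{\Delta}\leq K_\lambda\sqrt{\frac{2ex}{n}}\,B_Y^2 .
\]
\end{thm}

\begin{thm}\label{thm.subg}
Assume \eqref{XBd} and \eqref{SubG}. For each $x>0$, with probability at least $1-e^{1-x}$,
\[
\abs{\Delta}\leq K_\lambda\sqrt{\frac{2ex}{n}}\,\bigl(2(\E Y)^2+32e^2vx\bigr).
\]
\end{thm}

CG's statements have a constant $\Gamma_\lambda$ in place of $K_\lambda$, and $32e^3$ in place of $32e^2$. Appendix~\ref{sec.app} checks that
\begin{equation}\label{eq.compare}
K_\lambda\leq\Gamma_\lambda\ \text{ if }\lambda\leq40B_X^2,\qquad
K_\lambda\leq\Gamma_\lambda+1\ \text{ and }\ 3\gamma\leq\Gamma_\lambda\ \text{ for all }\lambda>0 .
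\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm.bounded} and~\ref{thm.subg}]
There is nothing to prove for $x\leq1$. Otherwise take $q=2x$. Markov's inequality gives $\P(\abs{\Delta}>\sqrt e\norm{\Delta}_q)\leq e^{-x}$. By Corollary~\ref{cor.ridge}, outside this event,
\[
\abs{\Delta}\leq K_\lambda\sqrt{2ex/n}\,\norm{Y}_{4x}^2 .
\]
The last factor is at most $B_Y^2$ under \eqref{YBd}. Under \eqref{SubG}, it is at most $2(\E Y)^2+2\norm{Y-\E Y}_{4x}^2\leq2(\E Y)^2+32e^2vx$.
\end{proof}

The same proof applies to $\Delta-\Delta_0$ with $3\gamma$ in place of $K_\lambda$. By \eqref{eq.compare}, CG's printed bounds therefore hold for $\Delta-\Delta_0$ at every $\lambda>0$. The only term they miss is $\Delta_0$, which does not depend on $\lambda$ and cancels when two values of $\lambda$ are compared.

\section{Perspectives}\label{sec.persp}

Eq.~\eqref{eq.product} is an equality for $q=2$ when the algorithm ignores its training sample. When $\S_q(n)$ is of order $1/n$, as for Ridge, it gives the rate $n^{-1/2}$ of an independent average. For less stable algorithms, the sharper results cited in the introduction are linear in the stability coefficient, whereas \eqref{eq.product} involves its square root. It would be interesting to know whether resampling a second point gives a comparably short proof of those results.

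\appendix

\section{Comparison with the original constants}\label{sec.app}

\paragraph{Proof of Eq.~\eqref{eq.compare}.}
CG take $\eta\in(0,1)$ and $\lambda>[\eta(n-2)]^{-1}$. In our notation, their constant $\Gamma_{\lambda,1}+\Gamma_{\lambda,2}+\Gamma_{\lambda,3}$ is
\[
\Gamma_\lambda=a(1+a)\croch{8\sqrt{\kappa_0}+\paren{2(8+\sqrt2)\sqrt{\kappa_0}+2}\paren{1+\frac{1+a}{1-\eta}}},
\]
where $\kappa_0\approx1.271$ is the constant of the generalised Efron-Stein inequality. Using only $\kappa_0\geq1$ and $\eta>0$, we get
\[
\Gamma_\lambda\geq a(1+a)(49+20a)\geq a(1+a)(12+6a)=3\gamma .
\]
Since $K_\lambda=(1+a)(1+9a+4a^2)$, it also follows that $K_\lambda-\Gamma_\lambda\leq(1+a)(1-40a)$. This is always at most $1$, and it is nonpositive when $a\geq1/40$.\qed

\paragraph{The printed bounds fail for large $\lambda$.}
Let $d=1$ and $X=1$, and let $Y$ be uniform on $\{0,1\}$. All three assumptions hold with $B_X=B_Y=v=1$. Fix an odd $n\geq3$, $\eta=1/2$ and $x=2$, so that every $\lambda>2$ is admissible in CG's statements.

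Each fitted coefficient lies in $[0,1/\lambda]$, so each loss differs from $y^2$ by at most $2/\lambda$. Hence $\abs{\Delta-\Delta_0}\leq4/\lambda$. Since $n$ is odd, $\abs{\Delta_0}=\abs{\frac1n\sum_iY_i-\frac12}\geq\frac1{2n}$. Thus, almost surely,
\[
\abs{\Delta}\geq\frac1{2n}-\frac4\lambda .
\]
On the other hand, $\Gamma_\lambda\to0$ as $\lambda\to\infty$. For large $\lambda$, the inequalities in CG's Theorems~3 and~4 therefore hold with probability $0$, instead of at least $1-1/e$. The slip is in the proof of their Proposition~3, where the term $Y_j-Y_j'$ is dropped from a difference of residuals.

\begin{thebibliography}{99}

\bibitem[Abou-Moustafa and Szepesv\'ari(2019)]{AS}
K.~Abou-Moustafa and C.~Szepesv\'ari.
An exponential Efron-Stein inequality for $L_q$ stable learning rules.
In \emph{Algorithmic Learning Theory}, 2019. arXiv:1903.05457.

\bibitem[Boucheron et~al.(2005)]{BBLM}
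S.~Boucheron, O.~Bousquet, G.~Lugosi and P.~Massart.
Moment inequalities for functions of independent random variables.
\emph{Annals of Probability}, 33:514--560, 2005.

\bibitem[Bousquet and Elisseeff(2002)]{BE}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Bousquet et~al.(2020)]{BKZ}
O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy.
Sharper bounds for uniformly stable algorithms.
In \emph{Conference on Learning Theory}, 2020. arXiv:1910.07833.

\bibitem[Celisse and Guedj(2016)]{CG}
A.~Celisse and B.~Guedj.
Stability revisited: new generalisation bounds for the Leave-one-Out.
arXiv:1608.06412, 2016.

\bibitem[Chatterjee(2007)]{Cha}
S.~Chatterjee.
Stein's method for concentration inequalities.
\emph{Probability Theory and Related Fields}, 138:305--321, 2007.
See also Theorem~3.14 of his thesis, arXiv:math/0507526.

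\bibitem[Devroye and Wagner(1979)]{DW}
L.~Devroye and T.~Wagner.
Distribution-free inequalities for the deleted and holdout error estimates.
\emph{IEEE Transactions on Information Theory}, 25:202--207, 1979.

\bibitem[Feldman and Vondr\'ak(2018)]{FV}
V.~Feldman and J.~Vondr\'ak.
Generalization bounds for uniformly stable algorithms.
In \emph{Neural Information Processing Systems}, 2018. arXiv:1812.09859.

\bibitem[Lei(2025)]{Lei}
J.~Lei.
A modern theory of cross-validation through the lens of stability.
arXiv:2505.23592, 2025.

\bibitem[Nguyen-Cung and Nguyen(2026a)]{NNa}
T.~Nguyen-Cung and B.~T. Nguyen.
Logarithmic-free moment and generalization bounds for uniformly stable algorithms.
arXiv:2608.09870, 2026.

\bibitem[Nguyen-Cung and Nguyen(2026b)]{NNb}
T.~Nguyen-Cung and B.~T. Nguyen.
Algorithmic stability I: concentration in Hilbert space.
arXiv:2611.39677, 2026.

\bibitem[Rio(2009)]{Rio}
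E.~Rio.
Moment inequalities for sums of dependent random variables under projective conditions.
\emph{Journal of Theoretical Probability}, 22:146--163, 2009.

\bibitem[Rogers and Wagner(1978)]{RW}
W.~Rogers and T.~Wagner.
A finite sample distribution-free performance bound for local discrimination rules.
\emph{Annals of Statistics}, 6:506--514, 1978.

\bibitem[Yuan and Li(2023)]{YL}
X.-T. Yuan and P.~Li.
Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms.
In \emph{International Conference on Learning Representations}, 2023.

\end{thebibliography}

\end{document}
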